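# Euclidean Lane Covering Below 3/2 for Fixed Cycle Size and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shippers who pool their truckload lanes want to cover them by cheap tours of at most $K$ legs. Ergun, Kuyzu and Savelsbergh posed this problem on Euclidean graphs, proved that a greedy algorithm has approximation ratio 2, and conjectured a ratio of $3/2$. Immorlica, Mahdian and Mirrokni later obtained $1+\ln 2\approx1.693$. We consider complete Euclidean digraphs. For every fixed $K\ge 3$ and every fixed dimension, we give a deterministic polynomial time algorithm with ratio below $1.49$. For large $K$ the ratio is at most $25/18+O(1/K)$. The algorithm uses local search to collect fragments of tours, and a linear program to join fragments taken from tours of nearly the same shape.

## 1 Introduction

A truck that has delivered a load often travels empty to its next pickup. Shippers can reduce this repositioning by combining their lanes into tours, but a tour may contain only a limited number of legs. Ergun, Kuyzu and Savelsbergh [2] modelled the choice of tours as the cardinality constrained lane covering problem. Their greedy algorithm runs in polynomial time for each fixed limit $K$. They proved that it is within a factor 2 of optimal, and conjectured that it is within a factor $3/2$.

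The problem was posed for Euclidean distances, but the published guarantees do not use the geometry. The obvious way to use it is to merge nearby locations, and this fails. Two lanes that meet exactly can be driven in two legs, whereas two lanes that almost meet need three. An arbitrarily small displacement can therefore make a tour infeasible.

In this paper we show that geometry nevertheless brings the ratio below $3/2$. We assume that $K$ and the dimension are fixed. We also assume that a truck may reposition directly between any two locations, as in the worst-case example and the experiments of [2]. The limit of $K$ legs is respected exactly. Our algorithm differs from the greedy algorithm, about which we prove nothing new.

## 2 Problem Definition and Main Result

### 2.1 Cardinality Constrained Lane Covering Problem

Let $D=(N,A)$ be the complete digraph on a finite set $N$ of rational points in $\mathbb R^d$. The cost $c(a)$ of an arc is its Euclidean length. Given a lane set $L\subseteq A$ and an integer $K\ge3$, the *cardinality constrained lane covering problem* (CCLCP) asks for a minimum cost collection of simple directed cycles, each with at most $K$ arcs, that covers $L$. Both lanes and repositioning arcs count towards $K$. The optimal cost is $\mathrm{OPT}(L)$.

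A *tour* is a closed walk with at most $K$ arcs. A tour splits into feasible cycles at no extra cost, so it suffices to construct tours. By shortcutting, we may assume that tours visit only endpoints of lanes. Any lane $a$ can be covered by a *trivial cycle* with two arcs and cost $2c(a)$.

### 2.2 Approximation Guarantee

Throughout, $k=K-1$. Define weights
$$w_K=\frac1k,\qquad w_j=\frac{(K-2)(j+1)}{(K-2)j+1}\,w_{j+1}\quad(1\le j<K).\tag{1}$$
Let $\sigma_3=2$, $\sigma_5=1.94$, $\sigma_7=1.88$, and
$$\sigma_K=\begin{cases}\min\{1.77,\ 1+\frac{2K}{3K-4}\}&K\text{ even},\\ \min\{1.85,\ \sigma_{K-1}+\frac4K\}&K\ge9\text{ odd}.\end{cases}$$
Finally, put
$$\alpha_j=\frac{j(K-j)}{k},\qquad s_j=\frac{j(K-j)(K-j-1)}{k(K-2)},\qquad F_j=\frac{\sigma_Ks_j}{K}+\frac{j+\alpha_j-2s_j}{k},$$
$$\rho_K=\sum_{j=1}^K w_j\min\{1,F_j\}.\tag{2}$$

**Theorem 1** *For fixed $K\ge3$, $d\ge1$ and $\varepsilon>0$, CCLCP on complete Euclidean digraphs in $\mathbb R^d$ has a deterministic polynomial time $(\rho_K+\varepsilon)$-approximation algorithm. Moreover, $\rho_3=4/3$, $\rho_K<1.49$ for every $K\ge3$, and $\rho_K\le 25/18+O(1/K)$.*

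The algorithm is developed in Section 4. The bounds on $\rho_K$ are proved in Section 5.

## 3 Literature

Ergun et al. [2] showed that lane covering is polynomially solvable without a limit on the cycles and NP-hard with one. The closest later work is by Immorlica, Mahdian and Mirrokni [8]. For metric costs they bounded the greedy ratio by
$$1+(K-1)\bigl(1-2^{-1/(K-1)}\bigr),$$
which increases to $1+\ln2$. They also showed that their analysis of the greedy algorithm is tight in that setting, improved the factor for small $K$ with a modified algorithm, and proved APX-hardness. We know of no earlier guarantee of $3/2$ for all fixed $K$, even in the plane.

Several of our tools come from other problems. The decomposition uses the shifting technique of Hochbaum and Maass [6]. Rounding to finitely many types and solving a linear program over patterns follows Fernandez de la Vega and Lueker [3]. Local search with an auxiliary potential was applied to weighted covering by Traub and Zenklusen [10] and by Gupta, Lee and Li [4]. The latter also gain from inserting several sets at once, as Hurkens and Schrijver [7] do for packing. Our moves are of the same kind, but we must control many objective functions simultaneously. For this we use an exponential potential, as in Plotkin, Shmoys and Tardos [9].

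The cutting argument in Lemma 4 is a form of tour partitioning [5]. Lemma 3 adapts the classical rotating chord argument for the dilation of closed curves; see Dumitrescu et al. [1].

## 4 Solution Approach for the CCLCP

### 4.1 Decomposition

Call a lane set *$R$-bounded* if, after scaling and translation, all its lanes have length at least 1 and lie in $[0,R]^d$.

**Lemma 1** *For every integer $q\ge2$ there is an $R=R(K,q)$ such that we can compute in polynomial time $q^2$ partitions of $L$ into $R$-bounded classes, one of which satisfies*
$$\sum_{\text{classes }L'}\mathrm{OPT}(L')\le\Bigl(1+\frac{d+3}{q}\Bigr)\mathrm{OPT}(L).$$

**Proof:** Let $B=Kq$, and choose $a,b\in\{0,\dots,q-1\}$ independently and uniformly. Divide the lanes into bands with lengths in $[u,uB^q)$, where $u=B^{a+tq}$ and $t\in\mathbb Z$. Within a band, put $U=uB^{q+1}$ and take a grid of cubes of side $qU$, shifted by $(bU,\dots,bU)$. Classify the lanes by the cube containing their tail. Each class is $R$-bounded with $R=(q+2)B^{q+1}$.

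Assign each lane to one optimal cycle containing it. A lane assigned to $C$ is *large* if its length is at least $c(C)/B$. Trivial cycles cover the other lanes assigned to $C$ at total cost at most $2c(C)/q$.

The lengths of the large lanes of $C$ differ by a factor less than $B$, so a band boundary separates them with probability at most $1/q$. If they lie in one band, then $c(C)<U$, and the grid separates their tails with probability at most $d/q$. If they lie in one class, use $C$ in that class. Otherwise, cover all lanes assigned to $C$ by trivial cycles, at cost at most $2c(C)$. The expected cost for $C$ is at most $(1+(d+3)/q)c(C)$. □

From now on we consider one $R$-bounded class with $n$ lanes. Its optimal cost $\mathrm{OPT}$ is at least $n$. We use two further constants, a number $\eta>0$ and a positive integer $r$. In Section 4, $O(\cdot)$ may depend on $K,d,R,\eta,r$.

### 4.2 Local Search

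Divide $[0,R]^d$ into $O(1)$ cubical cells of diameter at most $\eta$. A *piece* consists of a cyclic sequence of nodes $(v_i)_{i\in\mathbb Z_K}$, with repetitions allowed, and a nonempty set $S\subseteq\mathbb Z_K$ of *positions*. The pairs $(v_i,v_{i+1})$, $i\in S$, must be distinct lanes, and the piece *owns* them. The *shape* of the piece is the sequence of cells containing its nodes. There are $O(1)$ shapes.

A *state* is a set of pieces in which every lane is owned exactly once. Its vector $z$ records the number $z(\tau,S)$ of pieces with shape $\tau$ and position set $S$. An optimal solution gives an *optimal state*: assign each lane to one cycle, and pad the cycles by repeating nodes. Fix such a state, and let $M_\tau\le n$ be its number of pieces of shape $\tau$. We can try all possible vectors $(M_\tau)$ in polynomial time.

A *move* inserts at most $2rK$ pieces that own disjoint sets of lanes. These lanes are taken away from their previous owners, and pieces that own nothing are discarded.

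The search aims at the target vector
$$z^*(\tau,S)=M_\tau\, w_{|S|}\Big/\binom K{|S|}\qquad(S\neq\emptyset).$$
Let $\mathcal F$ consist of all families $f=(f_\tau)$ of nondecreasing submodular functions on the subsets of $\mathbb Z_K$ with $0\le f_\tau(S)\le|S|$. This is a polytope independent of $n$. Let $V$ be its vertex set, and define
$$\Delta(z)=\max_{f\in\mathcal F}\langle f,z-z^*\rangle,\qquad \Psi(z)=\sqrt n\,\ln\sum_{f\in V}\exp\frac{\langle f,z-z^*\rangle}{\sqrt n}.$$
The function $\Psi$ is convex, and $0\le\Delta\le\Psi\le\Delta+O(\sqrt n)$.

The search starts with one trivial cycle for each lane. It makes moves as long as some move lowers $\Psi$ by at least $1/r$. Initially $\Psi=O(n)$, and there are polynomially many possible moves. Thus the search takes polynomial time for every guess of $(M_\tau)$.

The weights (1) are chosen for the following identity. For any set function $f$ with $f(\emptyset)=0$, let
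$$W(f)=\sum_{S\ne\emptyset}\frac{w_{|S|}}{\binom K{|S|}}f(S),\qquad Qf(S)=f(S)+(K-2)\sum_{i\in S}\bigl(f(S)-f(S\setminus\{i\})\bigr).$$
Then
$$W(Qf)=k\,f(\mathbb Z_K).\tag{3}$$
Indeed, if $|S|=j$ with $1\le j<K$, the coefficient of $f(S)$ on the left is
$$\bigl[(1+(K-2)j)w_j-(K-2)(j+1)w_{j+1}\bigr]\Big/\binom Kj=0.$$
The coefficient of $f(\mathbb Z_K)$ is $k^2w_K=k$.

**Lemma 2** *If $(M_\tau)$ is guessed correctly and $n$ exceeds a suitable constant, the search ends with $\Delta(z)\le 2Kn/r$.*

**Proof:** Suppose that the current state has $\Delta(z)>2Kn/r$. We construct a family of moves and show that one of them is improving.

1. *The moves.* Form a bipartite multigraph with the current pieces on one side and the optimal pieces on the other. Each lane is an edge between its two owners. Add dummy vertices and edges to make the graph $K$-regular with $n$ vertices on each side. It then has two edge-disjoint perfect matchings, whose union consists of disjoint cycles.

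   Delete at most $n/r$ edges of the second matching so that each remaining component of this union has at most $2r$ vertices on the current side. For each component, let $X$ be the set of optimal pieces joined to its current-side vertices by an undeleted edge of the multigraph. Then $|X|\le2rK$, so inserting $X$ is a move.

   An optimal piece belongs to at most $k$ of these sets: its undeleted matching edges lead into a single component, and it has $K-2$ other edges. Discard empty sets, and add singletons until every optimal piece belongs to exactly $k$ sets. The resulting multiset $\mathcal X$ has at most $kn$ members.

2. *Their total effect.* Let $v_X$ be the change in $z$ when $X$ is inserted into the current state, and let $v=\sum_{X\in\mathcal X}v_X$. Fix $f\in\mathcal F$. By monotonicity, the inserted pieces contribute at most $k\sum_\tau M_\tau f_\tau(\mathbb Z_K)$ to $\langle f,v\rangle$.

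   Consider a current piece with shape $\tau$ and set $S$ that meets no deleted edge. One move takes all its lanes, and each of its lanes is taken by exactly $K-2$ other moves. By submodularity, removing several positions lowers $f_\tau(S)$ by at least the sum of the decreases caused by removing each one alone. The total decrease for this piece is therefore at least $Qf_\tau(S)$.

   At most $n/r$ current pieces meet a deleted edge. For these the decrease is nonnegative, and $Qf_\tau(S)\le Kk$. Using (3), we obtain
   $$\langle f,v\rangle\le-\langle Qf,z-z^*\rangle+Kkn/r.$$
   Now observe that
   $$f_\tau(S)-\frac{Qf_\tau(S)}{k^2}=\frac{k-1}{k^2}\sum_{i\in\mathbb Z_K}f_\tau(S\setminus\{i\}).$$
   The right side is nonnegative, nondecreasing and submodular, and is at most $(1-1/k)|S|$. Hence $f-Qf/k^2\in(1-1/k)\mathcal F$. It follows that
   $$\Delta(z+v/k^2)\le\Bigl(1-\frac1k\Bigr)\Delta(z)+\frac{Kn}{kr}\le\Delta(z)-\frac{Kn}{kr}.$$

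3. *An improving move.* By convexity,
   $$\langle\nabla\Psi(z),v\rangle\le k^2\bigl(\Psi(z+v/k^2)-\Psi(z)\bigr)\le-Kkn/r+O(\sqrt n).$$
   So some $X\in\mathcal X$ has $\langle\nabla\Psi(z),v_X\rangle\le-K/r+O(n^{-1/2})$. The second derivative of $\Psi$ in direction $v_X$ is everywhere at most
   $$n^{-1/2}\max_{f\in V}\langle f,v_X\rangle^2=O(n^{-1/2}).$$
   Since $K\ge3$, this move lowers $\Psi$ by at least $2/r$ for large $n$. □

### 4.3 Pattern Formulation

We now recombine the pieces of one shape $\tau$. The centers $u_i$, $i\in\mathbb Z_K$, of its cells form a closed polygon. Side $i$ has length $l_i=|u_{i+1}-u_i|$, and the perimeter is $\ell=\ell_\tau$.

A *run* is a cyclic interval $I\subset\mathbb Z_K$ with $1\le|I|\le K-1$. Its *size* is $|I|+1$, which allows for one repositioning arc. A *pattern* $P$ is a nonempty family of disjoint runs of total size at most $K$. Its cost $c(P)$ is the length of the closed polygon that follows these runs in cyclic order and joins them by straight segments. By the triangle inequality, $c(P)\le\ell$. A *cover* of $S$ is a set $\mathcal J$ of runs whose union contains $S$.

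Each piece is either used as a tour or supplies the paths that correspond to a cover of its position set. This gives the linear program
$$\min\ \ell\sum_S y_S+\sum_Pc(P)x_P\tag{4}$$
$$y_S+\sum_{\mathcal J\text{ cover of }S}y_{S,\mathcal J}=z(\tau,S)\qquad\forall S\ne\emptyset\tag{5}$$
$$\sum_{P\ni I}x_P\ge\sum_{S}\ \sum_{\mathcal J\ni I}y_{S,\mathcal J}\qquad\forall\text{ runs }I\tag{6}$$
$$x,y\ge0.\tag{7}$$
It has $O(1)$ variables. Let $\mathrm{LP}_\tau$ be its value.

To obtain tours, round each $y_{S,\mathcal J}$ down, use all remaining pieces as tours, and round each $x_P$ up. This adds $O(1)$ to the objective. By (6), every supplied path can be given its own place, with the same run, in a copy of a pattern. Join the paths in each copy in cyclic order, skipping unfilled places. Each resulting walk has at most $K$ arcs, and together the tours cover all lanes.

Replacing cell centers by actual nodes changes the length of a tour by at most $K\eta$. Each piece supplies at most $K^2$ paths, so there are at most $K^2n$ nonempty tours over all shapes. Their total cost is at most
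$$\sum_\tau \mathrm{LP}_\tau+K^3\eta n+O(1).\tag{8}$$

By linear programming duality, there are $\pi_I\ge0$ with $\sum_{I\in P}\pi_I\le c(P)$ for every pattern $P$, such that
$$\mathrm{LP}_\tau=\sum_Sz(\tau,S)\,p(S),\qquad p(S)=\min\Bigl\{\ell,\ \min_{\mathcal J\text{ cover of }S}\sum_{I\in\mathcal J}\pi_I\Bigr\}.\tag{9}$$
The *price* $p$ is nondecreasing and subadditive, and $p(\emptyset)=0$. Since $p(I)\le\pi_I$,
$$\sum_{I\in P}p(I)\le c(P)\qquad\text{for every pattern }P.\tag{10}$$
The price need not be submodular. To apply Lemma 2, we will bound it by a function that is.

### 4.4 Bounding the Prices

We begin with the prices $p_i=p(\{i\})$ of single positions.

**Lemma 3** *For any closed Euclidean polygon with $K$ sides, if real numbers $p_i$ satisfy (10) for all patterns made of single positions, then $\sum_ip_i\le\sigma_K\ell$.*

**Proof:** One-position patterns give $p_i\le2l_i$, which settles $K=3$. For $K\ge4$, let $m=\lfloor K/2\rfloor$. We may assume that $\sum_i(p_i-l_i)$ is positive, and scale it to 1. A lower bound $\ell\ge\lambda$ then gives $\sum_ip_i\le(1+1/\lambda)\ell$. We use three observations.

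- **(a)** Any $K-m$ sides have total length at least $1/2$. This holds because the other $m$ positions form a pattern, so their total price is at most $\ell$, while $p_i\le2l_i$ on the chosen sides.
- **(b)** The sum of $p_i-l_i$ over $m$ consecutive sides is at most the length of the chord spanning them. This is (10).
- **(c)** Vectors $x,y$ at angle $2\beta$ satisfy $|x-y|\ge(|x|+|y|)\sin\beta$, by the law of cosines. A zero vector may be given any direction.

*Even $K$.* Let $e_i=u_{i+m}-u_i$. This chord spans two complementary sets of $m$ sides, so $|e_i|\ge1/2$ by (b). For $0\le i<m$, let $2\beta_i$ be the angle between $e_i$ and $e_{i+1}$. Since $e_m=-e_0$, we have $\sum_i\beta_i\ge\pi/2$. By (c),
$$l_i+l_{i+m}\ge|e_{i+1}-e_i|\ge\sin\beta_i.$$
Averaging (a) shows that the other $2m-2$ sides have total length at least $1-1/m$.

Fix $\beta\in(0,\pi/2)$. If some $\beta_i\ge\beta$, then $\ell\ge1-1/m+\sin\beta$. Otherwise, concavity of the sine gives
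$$\ell\ge\sum_i\sin\beta_i\ge\frac\pi2\cdot\frac{\sin\beta}{\beta}.$$
Taking $\sin\beta=0.8$ yields $\ell\ge1.3$. Taking $\beta=\pi/6$ yields $\ell\ge3/2-1/m$. These imply the two bounds in the definition of $\sigma_K$.

*Odd $K$, by reduction.* Let $j$ be a shortest side. Delete position $j$, move the tail of side $j+1$ to $u_j$, and lower $p_{j+1}$ by $2l_j$. The cost of a remaining pattern of single positions changes only if it contains $j+1$, and then by at most $2l_j$. So the even case applies to the new polygon. Its perimeter is at most $\ell$, and the total price has fallen by at most $4l_j$. Hence $\sum_ip_i\le(\sigma_{K-1}+4/K)\ell$.

*Odd $K$, directly.* Let $e_j=u_j-u_{j-m}$, and let $2\beta_j$ be the angle between $e_j$ and $-e_{j+m+1}$. The map $j\mapsto j+m+1$ is a single cycle on $\mathbb Z_K$. Following it, with a change of sign at each step, leads from $e_0$ to $-e_0$. Therefore $\sum_j\beta_j\ge\pi/2$.

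The chords $e_j$ and $e_{j+m+1}$ together span all sides except $j$. By (b), their lengths sum to at least $1-(p_j-l_j)\ge1-l_j$. Also $e_j+e_{j+m+1}=u_j-u_{j+1}$. Thus (c) gives
$$\beta_j\le\psi(l_j)\quad\text{if }l_j<\tfrac12,\qquad\text{where }\psi(x)=\arcsin\frac{x}{1-x}.$$
The power series of $\psi$ has nonnegative coefficients and no constant term. Hence $\psi(x)$ and $\psi(x)/x$ are increasing and convex on $(0,1/2)$.

Take $\lambda$ from Table 1, and suppose that $\ell\le\lambda$. Let $t$ be the median side length. By (a), the $m+1$ shortest sides total at least $1/2$, so the $m$ longest total at most $\lambda-1/2$. Consequently
$$t_0:=\frac1{2m+2}\le t\le\frac{\lambda-1/2}{m}=:t_1.$$
Every side has length at most $b:=\lambda-\frac12-(m-1)t$, and $b\le\lambda-\frac m{m+1}<\frac12$.

The convex function $H(x)=\psi(x)-x\psi(t)/t$ is nonpositive on $[0,t]$, zero at $t$, and nonnegative on $[t,b]$. The amounts by which the side lengths exceed $t$ sum to at most $b-t$. Thus $\sum_jH(l_j)\le H(b)$, and
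$$\frac\pi2\le\sum_j\psi(l_j)\le G(t):=\frac{\psi(t)}{2t}+(m-1)\psi(t)+\psi\bigl(\lambda-\tfrac12-(m-1)t\bigr).$$
The function $G$ is convex on $[t_0,t_1]$, with
$$G(t_0)=2m\arcsin\frac1K+\psi\Bigl(\lambda-\frac m{m+1}\Bigr),\qquad G(t_1)=\lambda\,\frac{\psi(t_1)}{t_1}.$$

Table 1: Upper bounds on $G$ at the endpoints

| $K$ | $\lambda$ | $G(t_0)$ | $G(t_1)$ |
|---|---|---|---|
| 5 | 1.07 | 1.548 | 1.540 |
| 7 | 1.14 | 1.554 | 1.468 |
| 9 | 1.18 | 1.551 | 1.432 |
| $\ge11$ | 1.18 | 1.560 | 1.432 |

The last row uses $2m\arcsin(1/K)\le1$, $m/(m+1)\ge5/6$ and $t_1\le0.17$. All the bounds are below $\pi/2$, a contradiction. So $\ell>\lambda$, which gives the constants $1.94$, $1.88$ and $1.85$. □

Longer runs have a linear bound. Put $\mu=\ell/k$.

**Lemma 4** *There are real numbers $a_i$ with $\sum_ia_i=K\mu$ such that $p(I)\le\mu+\sum_{i\in I}a_i$ for every run $I$.*

**Proof:** Form a digraph on $\mathbb Z_K$. For each run $I$ starting at $i$, include an arc from $i$ to $i+|I|$ of weight $p(I)-\mu(|I|+1)$. We claim that no closed walk has positive weight.

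A closed walk is a sequence of consecutive runs. Let their total size be $s$ and their total price be $\Pi$. Repeat the sequence $t$ times, and pack the runs into patterns in order. When the next run does not fit, let $b$ be the unused size of the pattern. If $b\le1$, close the pattern. Otherwise, cut off the first $b-1$ positions of the run, add them to the pattern as a run, and close it.

The runs in a pattern are consecutive and have fewer than $K$ positions in total, so they are disjoint. Each closed pattern lowers the total size still to be packed by at least $k$. Subadditivity and (10) give $t\Pi\le\ell(ts/k+1)$. Letting $t\to\infty$ yields $\Pi\le\mu s$, as claimed.

Hence there are node potentials $\phi_i$ with $p(I)-\mu(|I|+1)\le\phi_{i+|I|}-\phi_i$ on every arc. Take $a_i=\mu+\phi_{i+1}-\phi_i$. □

**Lemma 5** *There is a nondecreasing submodular function $f$ with $f(\emptyset)=0$, $p\le f\le\ell$ and $W(f)\le\rho_K\ell$.*

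**Proof:** Define
$$\gamma(T)=\sum_{i\in T}a_i+\mu\,|\{i\in T:i+1\notin T\}|,\qquad f_0(S)=\min_{T\subseteq\mathbb Z_K}\Bigl(\gamma(T)+\sum_{i\in S\setminus T}p_i\Bigr),$$
and let $f=\min\{\ell,f_0\}$.

For $T\ne\mathbb Z_K$, applying Lemma 4 to the maximal runs of $T$ gives $p(T)\le\gamma(T)$. This inequality also holds for $T=\mathbb Z_K$, since $K\mu\ge\ell$. Monotonicity and subadditivity of $p$ now give $p\le f_0$, and hence $p\le f$. Clearly $f_0$ is nondecreasing and $f_0(\emptyset)=0$.

The function $\gamma$ is a modular function plus a directed cut function, so it is submodular. Since $p_i\ge0$, the term $\sum_{i\in S\setminus T}p_i$ is submodular in the pair $(S,T)$. Suppose that $T,T'$ attain the minima for $S,S'$. Using $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$ shows that $f_0$ is submodular. Truncating a nondecreasing submodular function preserves both properties, so $f$ has them too.

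Let $S$ be a uniformly random set of $j<K$ positions. In expectation, $S$ has $\alpha_j$ maximal runs, of which $s_j$ are single positions. Let $T$ be $S$ without these single positions. The distribution of $(S,T)$ is invariant under rotation, so Lemmas 3 and 4 give
$$\mathbb E f_0(S)\le(j-s_j)\mu+(\alpha_j-s_j)\mu+\frac{s_j}K\sigma_K\ell=F_j\ell.$$
Thus $\mathbb Ef(S)\le\min\{1,F_j\}\ell$. This also holds for $j=K$, as $F_K>1$. Summing with weights $w_j$ completes the proof. □

### 4.5 The Algorithm

---

**procedure** Recombine
**begin**

1. **For** each partition from Lemma 1 and each of its classes **do**:
   - If the class has at most $n_0$ lanes, solve it by enumeration.
   - Otherwise, for each vector $(M_\tau)$, run the local search, solve (4)–(7) for every shape, and build the tours. Keep the cheapest result.
2. Return the tours of the partition with the least total cost, split into simple cycles.

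**end**

---

**Theorem 2** *For fixed $K$, $d$ and $\varepsilon>0$, the constants $q,\eta,r,n_0$ can be chosen so that Recombine is a polynomial time $(\rho_K+\varepsilon)$-approximation algorithm on complete Euclidean digraphs in $\mathbb R^d$.*

**Proof:** Consider a class with $n>n_0$ lanes and the correct guess $(M_\tau)$. Let $z$ be the vector found by the search. For each shape, let $f_\tau$ be given by Lemma 5. All perimeters are at most $\Gamma=KR\sqrt d$, so $f/\Gamma\in\mathcal F$. By (9) and Lemmas 2 and 5,
$$\sum_\tau\mathrm{LP}_\tau\le\langle f,z\rangle\le\langle f,z^*\rangle+\frac{2K\Gamma n}{r}\le\rho_K\sum_\tau M_\tau\ell_\tau+\frac{2K\Gamma n}r.$$
Here $f$ depends on $z$, which is permitted because Lemma 2 controls all of $\mathcal F$ at once.

We have $\sum_\tau M_\tau\ell_\tau\le\mathrm{OPT}+K\eta n$ and $n\le\mathrm{OPT}$. By (8), the ratio on this class is at most
$$\rho_K+(\rho_KK+K^3)\eta+2K\Gamma/r+O(1/n_0).$$
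Lemma 1 contributes a further factor $1+(d+3)/q$. Choose $q$ first, which determines $R$ and $\Gamma$. Then choose $\eta$ and $r$, and finally $n_0$. This makes the total loss smaller than $\varepsilon/2$.

With these constants fixed, every step takes polynomial time. Exact arithmetic with irrational numbers is unnecessary. The proof of Lemma 2 finds a decrease of $2/r$, so it suffices to evaluate $\Psi$ within $1/(4r)$. Evaluating costs to a sufficiently small constant relative error loses at most another $\varepsilon/2$. □

## 5 Evaluation of the Ratio

The following bounds complete the proof of Theorem 1.

**Theorem 3** *We have $\rho_3=4/3$, $\rho_K<1.49$ for all $K\ge3$, and $\rho_K\le25/18+O(1/K)$.*

**Proof:** For nonempty $I$, let $\chi_I(S)$ be the indicator of $I\subseteq S$. Then $Q\chi_I=(1+(K-2)|I|)\chi_I$. By (3), the values of $W(\chi_I)$ for $|I|=1,2,3$ are
$$1,\qquad g=\frac k{2k-1},\qquad h=\frac k{3k-2}.$$
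Counting positions, ends of runs and isolated positions gives
$$\sum_jw_jj=K,\qquad\sum_jw_j\alpha_j=K(1-g),\qquad\sum_jw_js_j=K(1-2g+h).$$
Therefore
$$\rho_K\le E_K:=\sum_jw_jF_j=\frac Kk(3g-2h)+\sigma_K(1-2g+h).$$
Since $\sigma_K\le5/3+O(1/K)$, we have $E_K\le5/6+5/9+O(1/K)=25/18+O(1/K)$.

For the uniform bound, note that $F_K=F_{K-1}=1+1/k$ and $F_{K-2}=1+(1-6/k+2\sigma_K/K)/k$. Replacing these three values by 1 gives
$$\rho_K\le E_K-\frac{w_K+w_{K-1}}k-\frac{w_{K-2}}k\Bigl(1-\frac6k+\frac{2\sigma_K}K\Bigr).\tag{11}$$
Table 2 evaluates (2) for $K=3,4$ and (11) for $5\le K\le10$, rounding up. The greedy bound from Section 3 is shown for comparison.

Table 2: Guarantees for small $K$

| $K$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| bound on $\rho_K$ | 4/3 | 1.4237 | 1.4833 | 1.4544 | 1.4897 | 1.4617 | 1.4856 | 1.4617 |
| greedy [8] | 1.586 | 1.619 | 1.636 | 1.647 | 1.655 | 1.660 | 1.664 | 1.667 |

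Now let $k\ge10$. Expression (2) is nondecreasing in $\sigma_K$, so we may replace $\sigma_K$ by $1.85$. We have $g\ge\frac12+\frac1{4k}$, $h\ge\frac13+\frac2{9k}$ and $3g-2h\le0.865$. Hence
$$E_K=1.85-0.7g-0.15h+\frac{3g-2h}k\le1.45+\frac{0.66}k.$$
By (1), every $w_j$ is at least $1/k$. Also $1-6/k+3.7/K\ge0.7$. So (11) yields
$$\rho_K\le1.45+\frac{0.66}k-\frac{2.7}{k^2}\le1.489.\qquad□$$

## 6 Conclusions

On complete Euclidean digraphs of fixed dimension, lane covering can be approximated within a factor below $3/2$ for every fixed limit on the number of legs. The improvement comes from joining fragments of different tours that have nearly the same shape.

The result is a worst-case guarantee and does not give a practical method, since the exponent of the running time grows rapidly with $K$, $d$ and $1/\varepsilon$. We do not know whether a ratio below $3/2$ is attainable when $K$ is part of the input, or what the best ratio in the plane is.

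## References

[1] A. Dumitrescu, A. Ebbers-Baumann, A. Grüne, R. Klein, and G. Rote, On the geometric dilation of closed curves, graphs, and point sets, Computational Geometry 36 (2007) 16-38.

[2] Ö. Ergun, G. Kuyzu, and M. Savelsbergh, Shipper collaboration, Computers and Operations Research 34 (2007) 1551-1560.

[3] W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349-355.

[4] A. Gupta, E. Lee, and J. Li, A local search-based approach for set covering, Proceedings of SOSA (2023), arXiv:2211.04444.

[5] M. Haimovich and A.H.G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, Mathematics of Operations Research 10 (1985) 527-542.

[6] D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985) 130-136.

[7] C.A.J. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, SIAM Journal on Discrete Mathematics 2 (1989) 68-72.

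[8] N. Immorlica, M. Mahdian, and V.S. Mirrokni, Cycle cover with short cycles, Proceedings of STACS, Lecture Notes in Computer Science 3404 (2005) 641-653.

[9] S.A. Plotkin, D.B. Shmoys, and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Mathematics of Operations Research 20 (1995) 257-301.

[10] V. Traub and R. Zenklusen, Local search for weighted tree augmentation and Steiner tree, Proceedings of SODA (2022).
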